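\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,stmaryrd}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tH}{\widetilde{H}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Rem}{Rem}
\DeclareMathOperator{\KL}{KL}

\title{The price of refitting in one-step ahead sequential Super Learning:\\
a minimax rate made of iterated logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

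\begin{document}
\maketitle

\begin{abstract}
Consider $t$ years of bounded outcomes at the same sites, with time-invariant
conditional means and a dependency graph within each year. Let $m$ be the number
of sites divided by a bound on the degree of the graph. A library of $J\ge2$
algorithms is refitted every year, and we seek the convex combination with the
smallest average one-step ahead least-squares risk. For selectors that see the
data and the fitted predictors, but not the fitting rules, we determine the best
remainder in an oracular inequality with leading constant $1+2a$, $a\in[0,1]$.
In the worst case over graphs, laws and libraries, and up to factors that depend
on $J$ only, it is
\[
\frac{\log h}{mt}\times\frac{\log_{(J)}h}{\log_{(J-1)}h},
\qquad h=\min(t,m,1/a),
\]
where $\log_{(i)}$ is the $i$-fold iterated logarithm and all logarithms are
truncated below at $1$. The lower bound holds with independent and identically
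distributed years, and an explicit selector attains it. By contrast, if $J\ge3$
and $t$ is at most a small multiple of $\log m$, the worst-case remainder of the
continuous one-step ahead sequential Super Learner is at least a constant times
$1/m$.
\end{abstract}

\section{Introduction}

\paragraph*{Combining forecasts that are refitted every year.}
To anticipate the cost of droughts in French cities, \citet{EBC} refit $J$ base
algorithms every year, score each fit on the following year, and retain the
convex combination with the best average score. This is the \emph{continuous
one-step ahead sequential Super Learner}. Their oracular inequality bounds its
expected excess risk by $1+2a$ times that of the best combination, plus a
remainder. Let $m$ be the ratio of the number of cities to the degree of their
dependency graph. For the least-squares loss and a grid of weights of mesh $1/K$,
the remainder after $t$ years is of order
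\begin{equation}\label{eq:source}
\frac{J\log K}{a}\,\min\Big(\frac1t,\frac tm\Big),
\end{equation}
up to iterated logarithms. They observe that the factor $t$ in the second term
may be pessimistic. We ask how far \eqref{eq:source} can be improved, by their
selector or by any other.

\paragraph*{Statistical challenges.}
For a small library of fixed predictors and $mt$ independent observations, the
optimal remainder is of order $J/(mt)$ \citep{Tsybakov03,Lecue13}. Refitting
changes the problem in two ways. Each predictor depends on the noise against
which its predecessors were scored, and this can mislead the selector. On the
other hand, when the same cities are observed every year, an old predictor can be
scored again on later years.

We resolve this trade-off for every fixed $J$, for the least-squares loss and
cities whose profiles do not change. Selectors treat the base algorithms as black
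boxes. The price of refitting, relative to $1/(mt)$, turns out to be
\[
\log\log h\quad(J=2),\qquad
\log h\,\frac{\log\log\log h}{\log\log h}\quad(J=3),
\]
and so on, with $h=\min(t,m,1/a)$. Each additional algorithm moves the correction
factor one step down the scale of iterated logarithms. In particular, no two
library sizes have the same minimax rate.

\paragraph*{Organization of the article.}
Section~\ref{sec:theory} states the results. Section~\ref{subsec:summary}
summarizes them, and Section~\ref{subsec:comments} compares them with earlier
work. Section~\ref{sec:discussion} discusses their scope. The proofs are in the
appendix.

\section{The minimax remainder of sequential Super Learning}
\label{sec:theory}

Let $\calA$ be a finite set of cities. In year $\tau$ we observe
$Y_\tau=(Y_{\alpha,\tau})_{\alpha\in\calA}\in[-1,1]^{\calA}$. Let $F_\tau$ be the
$\sigma$-field generated by $Y_1,\dots,Y_\tau$. For a graph $\calG$, let
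$\deg(\calG)$ be one plus its maximum degree. Fix an integer $D\ge1$ and put
$m:=|\calA|/D$, which we take to be an integer.

\begin{assumption}\label{A:graph}
There is a graph $\calG$ on $\calA$ with $\deg(\calG)\le D$ such that, given
$F_{\tau-1}$, each $Y_{\alpha,\tau}$ is independent of the family of the
$Y_{\alpha',\tau}$ with $\alpha'\ne\alpha$ not adjacent to $\alpha$.
\end{assumption}

\begin{assumption}\label{A:mean}
There is $\ts\in[-1,1]^{\calA}$ such that $\Exp[Y_\tau|F_{\tau-1}]=\ts$ for all
$\tau\ge1$.
\end{assumption}

This is the least-squares example of \citet{EBC} in which the covariate of a city
is its label and the summary measure is empty.

A \emph{library} consists of $J\ge2$ algorithms. The $j$th maps
$Y_1,\dots,Y_\tau$ to a predictor $\theta_{j,\tau}\in[-1,1]^{\calA}$, for every
$\tau\ge0$. For $\sigma$ in the simplex $\Sigma\subset\bbR^J$, set
$\theta_{\sigma,\tau}:=\sum_j\sigma_j\theta_{j,\tau}$. The average one-step ahead
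excess risk of $\sigma$ is
\[
\tH_t(\sigma):=\frac1{t|\calA|}\sum_{\tau=1}^t\|\theta_{\sigma,\tau-1}-\ts\|^2,
\]
where $\|\cdot\|$ is the Euclidean norm.

A \emph{selector} $\widehat\sigma$ maps the outcomes and the fitted predictors
$(Y_\tau,\theta_{j,\tau})$ up to year $t$ to $\Sigma$. It may be randomized. It is
not told the rules that produced the predictors. For $a\in[0,1]$, its
\emph{remainder} is
\[
\Rem_J(\widehat\sigma):=\sup\ \Exp\Big[\tH_t(\widehat\sigma)
-(1+2a)\min_{\sigma\in\Sigma}\tH_t(\sigma)\Big].
\]
The supremum is over all laws satisfying Assumptions~\ref{A:graph}
and~\ref{A:mean} and all libraries of size $J$.

Let $\Log x:=\max(1,\log x)$, and let $\Log_i$ be its $i$-fold iterate. With the
convention $1/0=\infty$, define
\[
h:=\min(t,m,1/a),\qquad
\pi_J(h):=\Log h\times\frac{\Log_Jh}{\Log_{J-1}h}.
\]
Note that $1\le\pi_J(h)\le\Log h$. We write $d:=J-1$ and
$\llbracket n\rrbracket:=\{1,\dots,n\}$.

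\subsection{A nested selector and its oracular performances}
\label{subsec:main}

\paragraph*{The nested selector.}
Identify $\sigma$ with $x=(\sigma_1,\dots,\sigma_d)$. Then
$\theta_{\sigma,\tau-1}=\theta_{J,\tau-1}+T_\tau x$, where the matrix $T_\tau$ has
columns $\theta_{j,\tau-1}-\theta_{J,\tau-1}$, $j\le d$. Up to a term free of $x$,
\begin{equation}\label{eq:criterion}
t|\calA|\,\tH_t(\sigma)=\sum_{\tau=1}^t\|\theta_{J,\tau-1}+T_\tau x\|^2-2\Lambda(x),
\qquad \Lambda(x):=\sum_{\tau=1}^t\langle T_\tau x,\ts\rangle .
\end{equation}
Only the linear form $\Lambda$ is unknown. The continuous Super Learner replaces
$\ts$ by $Y_\tau$ in its $\tau$th term. We estimate $\Lambda$ differently.

Let $w:=\lceil t/h\rceil$, and let $Q\ge1$ be the largest integer with
$w(2^Q-1)\le t$. Put $\tau_0:=0$ and $\tau_k:=t+1-w(2^{Q-k+1}-1)$ for
$k\in\llbracket Q+1\rrbracket$. For $k\in\llbracket Q\rrbracket$, define the
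\emph{epoch} $I_k$ and the \emph{validation block} $V_k$ by
\[
I_k:=\{\tau_{k-1}+1,\dots,\tau_k\},\qquad V_k:=\{\tau_k,\dots,\tau_{k+1}-1\}.
\]
Then $|V_k|=w2^{Q-k}$ and $|I_k|\le2|V_k|$. All the $T_\tau$ with $\tau\le\tau_k$
are known before $V_k$ begins. The $w-1$ years after $\tau_Q$ are called
\emph{late}.

Write $\bar Y_V$ for the average of $Y_\tau$ over $\tau\in V$. For an interval
$B\subset\llbracket Q\rrbracket$, let $I_B:=\bigcup_{k\in B}I_k$ and
\[
T_B:=\sum_{\tau\in I_B}T_\tau,\qquad
\|x\|_B^2:=\sum_{\tau\in I_B}\|T_\tau x\|^2,\qquad
\Lambda_B(x):=\langle T_Bx,\ts\rangle .
\]
We view $\bbR^i$ as the span of the first $i$ coordinates of $\bbR^d$. Choose
integers
\[
1=L_0\le L_1\le\dots\le L_d:=\lceil\log_2(h+1)\rceil,
\]
and note that $L_d\ge Q$. For $|B|\le L_i$, we define an estimator
$\widehat\Lambda_{i,B}$ of $\Lambda_B$ on $\bbR^i$ by induction on $i$, starting
from $\widehat\Lambda_{0,B}:=0$.

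Cut $B$ into at most $\lceil L_i/L_{i-1}\rceil$ consecutive intervals $B_b$ of
length at most $L_{i-1}$, and let $k_b:=\max B_b$. Let $v_b$ minimize
$\|v\|_{B_b}$ among the $v\in\bbR^i$ whose $i$th coordinate is $1$; take the
minimizer of least Euclidean norm. For $x\in\bbR^i$ we have
$x-x_iv_b\in\bbR^{i-1}$, and we set
\begin{equation}\label{eq:nested}
\widehat\Lambda_{i,B}(x):=\sum_b\Big[x_i\,\langle T_{B_b}v_b,\bar Y_{V_{k_b}}\rangle
+\widehat\Lambda_{i-1,B_b}(x-x_iv_b)\Big].
\end{equation}

The late years are handled by a pilot estimator $\check\theta$ of $\ts$.
\begin{itemize}
\item If $h=t$, there is no late year.
\item If $h=m<t$, let $\check\theta:=\bar Y_{\llbracket t\rrbracket}$.
\item Otherwise $h=1/a$. With $t_1:=\lceil t/2\rceil$, let $\check\theta$ be the
orthogonal projection of $\bar Y_{\{t_1,\dots,t\}}$ on the affine hull of the $J$
vectors $t_1^{-1}\sum_{\tau\le t_1}\theta_{j,\tau-1}$.
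\end{itemize}
The \emph{nested selector} minimizes over $\Sigma$ the right-hand side of
\eqref{eq:criterion}, with $\Lambda$ replaced by
\[
\widehat\Lambda(x):=\widehat\Lambda_{d,\llbracket Q\rrbracket}(x)
+\sum_{\tau\text{ late}}\langle T_\tau x,\check\theta\rangle .
\]

\paragraph*{Comparing the nested selector to all other selectors.}
The following results hold for all $J\ge2$, $t,m,D\ge1$ and $a\in[0,1]$, unless a
restriction is stated.

\begin{theorem}[Oracular inequalities]\label{thm:upper}
With the plain tuning $L_0=\dots=L_{d-1}=1$, the nested selector satisfies
\begin{equation}\label{eq:plain}
\Rem_J(\widehat\sigma)\le\frac{36\,(J-1)\,\lceil\log_2(h+1)\rceil}{mt}.
\end{equation}
With the iterated tuning $L_{i-1}=\lceil\frac12\log_2(2L_i)\rceil$ for
$2\le i\le d$, it satisfies
\begin{equation}\label{eq:iterated}
\Rem_J(\widehat\sigma)\le C_J\,\frac{\pi_J(h)}{mt},
\end{equation}
where $C_J$ depends on $J$ only.
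\end{theorem}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
There are $c_J,h_J>0$, depending on $J$ only, such that every selector satisfies
\begin{equation}\label{eq:lower}
\Rem_J(\widehat\sigma)\ge c_J\,\frac{\pi_J(h)}{mt}.
\end{equation}
If $J'\ge J$, $m\ge J'^{10}$ and $h\ge h_J$, then every selector for libraries of
size $J'$ satisfies
\begin{equation}\label{eq:lower:many}
\Rem_{J'}(\widehat\sigma)\ge c_J\,\frac{J'\,\pi_J(h)}{mt}.
\end{equation}
Both bounds hold even if $\calG$ is a known union of $m$ disjoint cliques of size
$D$, the outcomes are $\pm1$, and $Y_1,\dots,Y_t$ are independent and identically
distributed.
\end{theorem}

\begin{proposition}[The continuous Super Learner]\label{prop:SL}
Let $J\ge3$, and let $\widehat\sigma^{\mathrm{SL}}$ minimize
$\sum_{\tau\le t}\|Y_\tau-\theta_{\sigma,\tau-1}\|^2$ over $\Sigma$. For every
positive integer $t'\le t$ with $11^{2t'+1}\le m$,
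\[
\Rem_J(\widehat\sigma^{\mathrm{SL}})\ge\frac{t'}{100\,mt}.
\]
This bound holds with independent and identically distributed years and a fixed
library for which $\min_\sigma\tH_t(\sigma)=0$.
\end{proposition}

\subsection{Summary of Section~\ref{subsec:main}}
\label{subsec:summary}

For every fixed $J$, the minimax remainder is of order $\pi_J(h)/(mt)$, uniformly
in $t$, $m$, $D$ and $a$.

For a fixed $a>0$, the factors $t/m$ and $\log K$ in \eqref{eq:source} can be
replaced by $1/(mt)$ and $1$, and the factor $1/a$ by $\Log(1/a)$. For an exact
oracular inequality ($a=0$) and a short series ($t\le m$), a factor $\pi_J(t)$ is
unavoidable. When $J$ grows, with $m\ge J^{10}$ and $h$ large, the plain tuning is
optimal up to a fixed iterated logarithm of $h$, of any prescribed order.

These gains require a change of selector. When $J\ge3$ and $m\ge11^{2t+1}$, the
remainder of the continuous Super Learner is at least $1/(100m)$, whatever $t$
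and $a$.

\subsection{Comments}
\label{subsec:comments}

\paragraph*{Relation to earlier work.}
The inequalities of \citet{Benkeser18} and \citet{EBC} are upper bounds for a
finite library. The optimal rates of convex aggregation
\citep{Tsybakov03,Lecue13} concern predictors that are fixed in advance.

The closest lower bounds come from linear regression with adaptive covariates.
There, least squares can lose a logarithm of the sample size
\citep{LaiWei82,Lattimore23}, which matches the bound of \citet{APS11}.
\citet{Khamaru21} give a minimax lower bound with such a loss. \citet{CQRZ26}
show that, without bounds on the covariates, a squared self-normalized martingale
is at most logarithmic in the number of steps in dimension one, and can be linear
in it from dimension two onward. Proposition~\ref{prop:SL} adapts the mechanism of
these least-squares examples, and we claim no novelty for that mechanism.

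In that literature a covariate is compared with one response only. Here every
predictor can be scored on all later years. Those lower bounds therefore do not
apply, and \eqref{eq:plain} is exponentially smaller in $t$ than the linear
growth just mentioned. Scoring each hypothesis of an online learner on later data
is an idea that we take from \citet{CCG04}. To our knowledge, the recursion
\eqref{eq:nested}, the construction behind Theorem~\ref{thm:lower} and the rate
$\pi_J$ are new.

\paragraph*{A few details on the proofs.}
Waiting $L$ epochs before scoring a predictor multiplies the variance by about
$2^L$. For one weight out of $d$, this is affordable up to $L\asymp\log Q$. The
other $d-1$ weights are then estimated separately on each stretch of $L$ epochs.
If $u_d(Q)$ denotes the price of $d$ weights over $Q$ epochs, this gives
\[
u_d(Q)\lesssim\frac QL\,u_{d-1}(L)+2^L\log Q,\qquad u_1(Q)\lesssim\log Q,
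\]
and solving the recursion yields $\pi_J$.

The lower bound follows the same recursion. With one weight, the library tries
predictors until the data happen to be inconclusive about the sign of one of
them. With one more weight, it ties many such unknown signs to a single new
unknown sign. Later years leak information about the new sign, so the library
must wait before it ties each one. A wait of $L$ epochs allows exponentially many
signs to be tied together.

\paragraph*{Comments on the assumptions.}
Theorem~\ref{thm:upper} does not require independence across years.
Theorem~\ref{thm:lower} concerns a special case of the model of \citet{EBC}, so
it also limits oracular inequalities in their general setting. Its proof puts a
prior on pairs made of a law and a library. Each library in the support is an
ordinary deterministic function of the past outcomes, but it contains constants
that depend on the law. This is where we use that the selector does not know the
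fitting rules.

\section{Discussion}
\label{sec:discussion}

We have found the order of the best remainder for every fixed library size. At
realistic sample sizes the iterated logarithms are constants. The practical
message is then \eqref{eq:plain}: score the predictors of each epoch on the next
block of years, with epochs that halve toward the end of the series.

The results concern the average past risk, as in \citet{EBC}, and not the risk of
next year's forecast. The upper bounds use that the same cities, with the same
conditional means, return every year. We do not know whether \eqref{eq:lower}
holds for selectors that are told the fitting rules. We also leave open the gap
between \eqref{eq:plain} and \eqref{eq:lower:many} when $J$ grows with $h$.

\appendix

\section{Three classical arguments}

The first lemma is the coloring argument of \citet{Janson04}.

\begin{lemma}\label{lem:subG}
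Let $V$ be an interval of years that starts at $\tau$, and let
$f\in\bbR^{\calA}$ be $F_{\tau-1}$-measurable. Then
\[
\Exp\big[\exp\langle f,\bar Y_V-\ts\rangle\,\big|\,F_{\tau-1}\big]
\le\exp\big(D\|f\|^2/(2|V|)\big).
\]
In particular, $\langle f,\bar Y_V-\ts\rangle$ has conditional second moment at
most $D\|f\|^2/|V|$.
\end{lemma}

\begin{proof}
Color $\calG$ properly with $D$ colors. Given the past, the outcomes of one year
within one color class are independent. H\"older's inequality over the $D$
classes and Hoeffding's lemma give the claim for $|V|=1$. Successive conditioning
gives the general case.
\end{proof}

The second lemma uses the method of mixtures \citep{PKL04}. See \citet{CQRZ26}
for a bound of the same order. We set $0/0:=0$.

\begin{lemma}\label{lem:self}
Let $(\calF_b)$ be a filtration. For $b\in\llbracket N\rrbracket$, let $\eta_b$ be
$\calF_b$-measurable and $\omega_b\ge0$ be $\calF_{b-1}$-measurable, with
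$\Exp[e^{\lambda\eta_b}|\calF_{b-1}]\le e^{\lambda^2\omega_b/2}$ for all
$\lambda\in\bbR$. Then
\[
\Exp\Big[\Big(\sum_b\eta_b\Big)^2\Big/\sum_b\omega_b\Big]\le12\log(2N).
\]
\end{lemma}

\begin{proof}
Put $\Omega_b:=\omega_1+\dots+\omega_b$ and $S_b:=\eta_b+\dots+\eta_N$. If
$\Omega_b=0$, let $E_b:=1$. Otherwise let $E_b$ be the integral of
$\exp(\lambda S_b-\lambda^2(\Omega_N-\Omega_{b-1})/2)$ against the law
$\mathcal N(0,1/\Omega_b)$ of $\lambda$, that is,
\[
E_b=\Big(\frac{\Omega_b}{\Omega_N+\omega_b}\Big)^{1/2}
\exp\Big(\frac{S_b^2}{2(\Omega_N+\omega_b)}\Big).
\]
Since $\Omega_b$ is $\calF_{b-1}$-measurable, $\Exp[E_b]\le1$.

Suppose that $\Omega_N>0$, and let $b$ be the first index with
$\Omega_b\ge\Omega_N/N$. Then $\Omega_N+\omega_b\le2\Omega_N\le2N\Omega_b$, so
$S_b^2\le4\Omega_N\log(\sqrt{2N}\sum_{b'}E_{b'})$. By the Cauchy--Schwarz
inequality,
$(\sum_{b'<b}\eta_{b'})^2\le(\Omega_N/N)\sum_{b'}\eta_{b'}^2/\omega_{b'}$. Hence
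\[
\frac{S_1^2}{\Omega_N}\le\frac2N\sum_{b'}\frac{\eta_{b'}^2}{\omega_{b'}}
+8\log\Big(\sqrt{2N}\sum_{b'}E_{b'}\Big).
\]
This also holds if $\Omega_N=0$. By Jensen's inequality, the expectation is at
most $2+8\log(N\sqrt{2N})\le12\log(2N)$.
\end{proof}

The third lemma is a form of the maximal coupling.

\begin{lemma}\label{lem:erase}
Let $s$ be a uniform sign independent of a random variable $\Pi$. Given
$(\Pi,s)$, let $\calY$ have a positive probability mass function $P_s$ on a finite
set, where $P_+$ and $P_-$ are functions of $\Pi$. Given $(\Pi,s,\calY)$, draw
$E\in\{0,1\}$ with mean $\min(1,P_{-s}(\calY)/P_s(\calY))$. On $\{E=1\}$, the sign
$s$ is uniform given $(\Pi,\calY,E)$. Moreover, with $\KL:=\KL(P_+,P_-)$,
\[
\Prob[E=1|\Pi]\ge\max\big(1-\sqrt{\KL/2},\ \tfrac12e^{-\KL}\big).
\]
\end{lemma}

\begin{proof}
We have $\Prob[\calY=y,E=1|\Pi,s]=\min(P_+(y),P_-(y))$, which does not depend on
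$s$. The two lower bounds on $\sum_y\min(P_+(y),P_-(y))$ are the inequalities of
Pinsker and of Bretagnolle and Huber \citep[Lemmas 2.5 and 2.6]{Tsybakov09}.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Step 1: from linear forms to risks.}
Let $\widehat x$ correspond to $\widehat\sigma$. Let $\widetilde x$ correspond to
a minimizer $\widetilde\sigma$ of $\tH_t$, and put $y:=\widehat x-\widetilde x$.
The criterion minimized by $\widehat x$ is quadratic and $\Sigma$ is convex. Its
value at $\widetilde x$ therefore exceeds its value at $\widehat x$ by at least
$\sum_\tau\|T_\tau y\|^2$. By \eqref{eq:criterion},
\[
t|\calA|\big(\tH_t(\widehat\sigma)-\tH_t(\widetilde\sigma)\big)
\le2(\widehat\Lambda-\Lambda)(y)-\sum_\tau\|T_\tau y\|^2 .
\]
For $|B|\le L_i$, define
\[
U_i(B):=\sup_{x\in\bbR^i}\big\{2(\widehat\Lambda_{i,B}-\Lambda_B)(x)-\|x\|_B^2\big\}.
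\]
Each late year contributes
$2\langle T_\tau y,\check\theta-\ts\rangle-\|T_\tau y\|^2\le\|\check\theta-\ts\|^2$.
Thus
\begin{equation}\label{eq:split}
t|\calA|\big(\tH_t(\widehat\sigma)-\tH_t(\widetilde\sigma)\big)
\le U_d(\llbracket Q\rrbracket)+(w-1)\|\check\theta-\ts\|^2 .
\end{equation}

\paragraph{Step 2: the recursion.}
Use the notation of \eqref{eq:nested}. Put $y_b:=x-x_iv_b$ and
$\eta_b:=\langle T_{B_b}v_b,\bar Y_{V_{k_b}}-\ts\rangle$. The minimality of $v_b$
makes it orthogonal to $\bbR^{i-1}$ for the seminorm $\|\cdot\|_{B_b}$. Hence
\begin{align*}
\|x\|_B^2&=x_i^2\sum_b\|v_b\|_{B_b}^2+\sum_b\|y_b\|_{B_b}^2,\\
(\widehat\Lambda_{i,B}-\Lambda_B)(x)&=x_i\sum_b\eta_b
+\sum_b(\widehat\Lambda_{i-1,B_b}-\Lambda_{B_b})(y_b).
\end{align*}
Maximizing separately over $x_i$ and over each $y_b\in\bbR^{i-1}$ gives
\begin{equation}\label{eq:rec}
U_i(B)\le\frac{(\sum_b\eta_b)^2}{\sum_b\|v_b\|_{B_b}^2}+\sum_bU_{i-1}(B_b).
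\end{equation}
If the denominator vanishes, so does every $\eta_b$.

The blocks $V_{k_b}$ are disjoint and in chronological order. Both $T_{B_b}v_b$
and $\|v_b\|_{B_b}$ are known before $V_{k_b}$ begins. Moreover
$|I_{B_b}|\le2^{L_{i-1}+1}|V_{k_b}|$, so the Cauchy--Schwarz inequality yields
\[
\|T_{B_b}v_b\|^2\le|I_{B_b}|\,\|v_b\|_{B_b}^2
\le2^{L_{i-1}+1}|V_{k_b}|\,\|v_b\|_{B_b}^2 .
\]
By Lemma~\ref{lem:subG}, Lemma~\ref{lem:self} applies with
$\omega_b:=2^{L_{i-1}+1}D\|v_b\|_{B_b}^2$ and $N\le L_i$. It follows from
\eqref{eq:rec} that $\Exp[U_i(B)]\le Du_i$ whenever $|B|\le L_i$, where
\begin{equation}\label{eq:u}
u_0:=0,\qquad
u_i:=\lceil L_i/L_{i-1}\rceil\,u_{i-1}+24\cdot2^{L_{i-1}}\log(2L_i).
\end{equation}

\paragraph{Step 3: the late years.}
Recall that $w-1\le t/h$, and that $w=1$ if $h=t$. If $h=m<t$, then
$\Exp\|\check\theta-\ts\|^2\le|\calA|/t$. The last term of \eqref{eq:split} then
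has expectation at most $|\calA|/m=D$.

In the remaining case, $h=1/a$. The affine hull that defines $\check\theta$ has
dimension at most $d$ and is known before year $t_1$. It contains
$t_1^{-1}\sum_{\tau\le t_1}\theta_{\widetilde\sigma,\tau-1}$. By convexity, its
squared distance to $\ts$ is at most $2|\calA|\tH_t(\widetilde\sigma)$. The average
that is projected involves at least $t/2$ years. Pythagoras' theorem and
Lemma~\ref{lem:subG} give
\[
\Exp\|\check\theta-\ts\|^2\le2|\calA|\,\Exp[\tH_t(\widetilde\sigma)]+2dD/t .
\]
We multiply by $w-1\le at$. In all three cases, \eqref{eq:split} yields
\begin{equation}\label{eq:rem}
\Rem_J(\widehat\sigma)\le(u_d+2d)/(mt).
\end{equation}

\paragraph{Step 4: the two tunings.}
With the plain tuning, $u_{d-1}=48(d-1)\log2$. Since $2L_d\le2^{L_d}$, we get
$u_d\le48\,dL_d\log2\le34\,dL_d$. This proves \eqref{eq:plain}.

With the iterated tuning, $u_1=48\log(2L_1)$. For $i\ge2$ we have
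$2^{L_{i-1}}\le2\sqrt{2L_i}$, so \eqref{eq:u} gives
\[
\frac{u_i}{L_i}\le2\,\frac{u_{i-1}}{L_{i-1}}+\frac{68\log(2L_i)}{\sqrt{L_i}}
\le2\,\frac{u_{i-1}}{L_{i-1}}+\frac{C}{L_1}
\]
for an absolute constant $C$. Here we used that $L_1\le L_{i-1}$, that $L_{i-1}$ is
of order $\log(2L_i)$, and that $\log^2(2L)/\sqrt L$ is bounded. Hence $u_d$ is at
most $L_d\log(2L_1)/L_1$ times a constant that depends on $J$. Up to such
constants, $L_d$, $L_1$ and $\log(2L_1)$ equal $\Log h$, $\Log_{J-1}h$ and
$\Log_Jh$. With \eqref{eq:rem}, this proves \eqref{eq:iterated}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 1: preliminaries.}
Giving the same outcome and the same predictions to all cities of a clique leaves
$\tH_t$ unchanged. We may thus assume that $D=1$ and $|\calA|=m$. Given $\ts$, the
outcomes $Y_{\alpha,\tau}\in\{\pm1\}$ are independent with means $\ts_\alpha$.

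For $0\le\epsilon\le1/2$, the Kullback--Leibler divergence between signs of means
$\epsilon$ and $-\epsilon$ is
\begin{equation}\label{eq:KL}
\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2 .
\end{equation}
We also use that, for any vectors $f_1,\dots,f_q$,
\begin{equation}\label{eq:hull}
\sum_jb_jf_j\in\operatorname{conv}\Big(f_1,\dots,f_q,-\sum_jf_j\Big)
\quad\text{whenever }\|b\|_1\le\frac1{q+2}.
\end{equation}
The weights are $\sigma_{q+1}=(1-\sum_jb_j)/(q+1)$ and $\sigma_j=\sigma_{q+1}+b_j$.

First take $\ts=s\epsilon\one$, with $s$ a uniform sign and $\epsilon^2=1/(6mt)$.
Let the library consist of copies of the constant predictors $\pm\epsilon\one$.
The oracle has zero excess risk. By \eqref{eq:KL} and Lemma~\ref{lem:erase},
$\Rem_J(\widehat\sigma)\ge\epsilon^2/2=1/(12mt)$. This proves \eqref{eq:lower} when
$h$ is bounded by a constant that depends on $J$.

From now on $h$ is large. We set $Q:=\lfloor(\log h)/(2C')\rfloor$, where
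$C'\ge\log4$ depends on $J$ only and is fixed in Step~4. Thus $Q$ is large,
$t\ge4^Q$ and $a\le4^{-Q}$. The notation of Section~\ref{subsec:main} for epochs is
now redefined. Let $w:=\lfloor t2^{-Q}\rfloor$, so that $t/w\le2^{Q+1}$. Cut the
last $w(2^Q-1)$ years into consecutive epochs, the $k$th of length
$n_k:=w2^{Q-k}$. Fewer than $n_k$ years remain after epoch $k$.

We draw $\ts$ at random, together with an independent \emph{seed} that supplies
all auxiliary signs and uniform variables. For each value of this pair, the
library will be a deterministic function of the past outcomes. It suffices to
bound the remainder on average over the pair.

\paragraph{Step 2: two operations on hidden signs.}
A \emph{state} on a set $\calA'$ of cities is a pair $(\Pi,s)$, made of a
\emph{transcript} $\Pi$ and a uniform sign $s$ independent of $\Pi$, with the
following two properties.
\begin{itemize}
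\item It is a function of $\ts$ on $\calA'$, of part of the seed, and of a
prescribed set of outcomes of $\calA'$. These outcomes are all recorded in $\Pi$.
\item On $\calA'$ we have $\ts=\vartheta+s\phi$, where $\vartheta$ and $\phi$ are
functions of $\Pi$ with disjoint supports.
\end{itemize}
We call $\phi$ the \emph{hidden vector} of the state. Given $(\Pi,s)$, the
unrecorded outcomes of $\calA'$ are independent with means $\vartheta+s\phi$.

\emph{Pooling.} Take independent states $(\Pi_g,s_g)$ on disjoint sets of cities,
with hidden vectors $\phi_g$. Choose a set of indices to keep, as a function of the
$\Pi_g$. Draw a fresh sign $s$. Form a transcript from all the $\Pi_g$, the signs
$\zeta_g:=ss_g$ for the kept indices, and the signs $s_g$ for the others. Given $s$
and the $\Pi_g$, the recorded signs are independent and uniform. We thus obtain a
state with sign $s$ and hidden vector $\sum_{g\text{ kept}}\zeta_g\phi_g$.

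\emph{Renewal.} Take a state and an array $\calY$ of unrecorded outcomes, $N_\alpha$
of which belong to city $\alpha$. Draw $E$ as in Lemma~\ref{lem:erase}, and append
$(\calY,E)$ to the transcript. If $E=1$, the renewal \emph{succeeds}, and we keep
$s$ and $\phi$. If $E=0$, we append $s$ as well, replace it by a fresh sign, and
replace $\phi$ by $0$. By Lemma~\ref{lem:erase}, the result is a state. By
\eqref{eq:KL}, the divergence in that lemma satisfies
\begin{equation}\label{eq:leak}
\KL\le3\sum_\alpha N_\alpha\phi_\alpha^2 .
\end{equation}

\paragraph{Step 3: a hierarchy of windows.}
Define
\[
\ell_d:=Q,\qquad \ell_{i-1}:=\lceil4\log_2\ell_i\rceil\quad(2\le i\le d),\qquad
\ell_0:=\lceil\sqrt{\ell_1}\rceil .
\]
All these numbers tend to infinity with $Q$, and $\ell_i\ge2\ell_{i-1}$ for large
$Q$. A \emph{window of level $i$} is a run of $\ell_i$ consecutive epochs. There is
one window of level $d$. For $i\ge1$, a window of level $i$ begins with
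$G_i:=\lfloor\ell_i/(2\ell_{i-1})\rfloor$ consecutive windows of level $i-1$. We
call them its \emph{children} and index them by $g=0,\dots,G_i-1$. They fill at
most its first half. The first epoch of a window of level $0$ is a
\emph{launch epoch}. Put
\[
\mu^2:=\tfrac1{24}\log\ell_1,\qquad p:=\lfloor m/(2Q)\rfloor,\qquad
\epsilon_k^2:=\frac{\mu^2}{p\,n_k}.
\]
The choice of $C'$ in Step~4 ensures that
\begin{equation}\label{eq:small}
3t\epsilon_k^2\le1/8\quad\text{for all }k.
\end{equation}
Each launch epoch $k$ receives its own group of $2p$ cities. On this group, the
$\ts_\alpha$ are independent and uniform on $\{\pm\epsilon_k\}$. On all other
cities, $\ts_\alpha=0$.

\emph{Launch.} Each city $\alpha$ of group $k$ carries a state with empty
transcript, whose sign is that of $\ts_\alpha$. Renew it with its outcomes prior to
epoch $k$. By \eqref{eq:leak} and \eqref{eq:small}, this succeeds with probability
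at least $3/4$. Pool the $2p$ states, keeping the first $p$ successful ones if
there are that many, and none otherwise. Call the resulting hidden vector
$\varphi_k$ and the sign $s_k$.

The vector $\varphi_k$ is determined before epoch $k$, and $\ts=s_k\varphi_k$ on its
support. By Markov's inequality, $\varphi_k\ne0$ with probability at least $1/2$.
In that case $n_k\|\varphi_k\|^2=\mu^2$. For the other epochs, set $\varphi_k:=0$.

We now attach to each window a state on the groups launched in it. This state
records all their outcomes up to the end of the window.

\emph{Level $0$.} Renew the state launched at the first epoch $k$ with the outcomes
up to the end of the window. There are fewer than $2n_k$ of them per city, so
$\KL\le6\mu^2$. Call the window \emph{successful} if its final hidden vector is
nonzero. This has probability at least $\frac14e^{-6\mu^2}=\frac14\ell_1^{-1/4}$.

\emph{Level $1$.} Pool the states of the children, keeping only the first
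successful one, if any. Then renew with the outcomes up to the end of the window.

\emph{Level $i\ge2$.} Pool the states of the children, keeping all of them. Then
renew with the outcomes up to the end of the window. The fresh sign used for
pooling belongs to the seed, so $\zeta_g$ can be computed as soon as child $g$
ends.

At every level, the hidden vector has the form $\sum_kz_k\varphi_k$. Here
$z_k\in\{0,\pm1\}$ is a function of the transcript, and $z_k=0$ if $\varphi_k=0$.

Consider a renewal at level $i\ge1$. A launch epoch $k$ precedes the last epoch of
the child that contains it by at least $\ell_{i-1}/2$ epochs. So each city of group
$k$ has at most $2^{-\ell_{i-1}/2}n_k$ new outcomes. By \eqref{eq:leak}, each $k$
with $z_k\ne0$ contributes at most $3\mu^22^{-\ell_{i-1}/2}$ to $\KL$. There is at
most one such $k$ if $i=1$, and there are at most $\ell_i$ if $i\ge2$. Therefore
\[
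\KL\le3\mu^2\max\big(2^{-\ell_0/2},\,1/\ell_1\big)\le1/2
\]
for large $Q$. The renewal succeeds with conditional probability at least $1/2$.

The children of a window of level $1$ are independent, and
$G_1\ell_1^{-1/4}\to\infty$. So one of them is successful with probability at least
$1/2$. Put $S_1:=1$ and $S_i:=G_iS_{i-1}$. By induction, a window of level $i\ge1$
satisfies
\begin{equation}\label{eq:count}
\Exp\|z\|_1\ge2^{-i-1}S_i,\qquad\text{and moreover}\qquad
S_d\ge4^{1-d}\,Q/\ell_1 .
\end{equation}

\paragraph{Step 4: the library.}
The pattern $z$ is only known at the end of its window. We now show that a fixed
combination of $d$ predictors, each announced in time, can reproduce it.

Let $\gamma:=2^{-d-2}/(3d)$. To each window of level $i\ge1$ we attach a matrix $c$
with $i$ columns and one row $c_k$ per epoch, and a vector $u\in\bbR^i$. Both are
functions of the transcript, and $c_k$ is determined before epoch $k$. The error
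$e:=cu-z$ will satisfy
\begin{equation}\label{eq:approx}
\|e\|_\infty\le i\gamma,\qquad \|e\|_1\le i\gamma S_i .
\end{equation}
Furthermore, $\|u\|_1$ and the sum of the absolute values of the entries of $c$
will be at most a deterministic number $M_i\ge1$. If the hidden vector is reset to
$0$ by a failed renewal, we take $u:=0$, so that $e=0$. We describe $u$ in the
other case.

\emph{Level $1$.} Let $\rho:=1+1/\gamma$. At the launch epoch $k$ of child $g$, set
$c_k:=\rho^g$ if no earlier child was successful. All other entries are $0$. If
$g^*$ is the first successful child, let $u:=\zeta_{g^*}\rho^{-g^*}$. If there is
none, let $u:=0$. Then $\|e\|_1\le\sum_{j\ge1}\rho^{-j}=\gamma$, and we can take
$M_1:=\rho^{G_1}$.

\emph{Level $i\ge2$.} Let $\rho:=1+M_{i-1}^2/\gamma$. Denote by $c^g,u^g,z^g$ the
objects attached to child $g$, and put
\[
b_g:=\sum_{g'<g}\rho^{-g'}\zeta_{g'}u^{g'}\in\bbR^{i-1}.
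\]
This vector is determined before child $g$ begins. For an epoch $k$ of child $g$,
set
\[
c_k:=\rho^g\,\big(c^g_k,\ -c_k^gb_g\big).
\]
The other rows are $0$. Let $u:=(b_{G_i},1)$. For an epoch $k$ of child $g$, we have
$z_k=\zeta_gz^g_k$ and
\[
c_ku=\rho^gc_k^g(b_{G_i}-b_g)
=\zeta_g\,c_k^gu^g+\sum_{g'>g}\rho^{g-g'}\zeta_{g'}\,c_k^gu^{g'} .
\]
The absolute values of the last sum add up, over the epochs of child $g$, to at
most $M_{i-1}^2/(\rho-1)=\gamma$. Hence \eqref{eq:approx} passes from level $i-1$
to level $i$. Since $\|b_g\|_1\le2M_{i-1}$, we can take $M_i:=\rho^{G_i+1}$.

By induction, $\log M_i$ is at most $\ell_i$ times a constant that depends on $J$.
From now on, $c$, $u$, $z$ and $(\Pi,s)$ refer to the window of level $d$, and
$M:=M_d$. Let $\Gamma:=(d+2)4^QM$. During epoch $k$, the $J$ algorithms predict
\[
\Gamma c_{k,1}\varphi_k,\quad\dots,\quad\Gamma c_{k,d}\,\varphi_k,\quad
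-\Gamma\sum_{j\le d}c_{k,j}\,\varphi_k .
\]
Outside the epochs they predict $0$. These predictions lie in $[-1,1]^{\calA}$ if
$\Gamma M\epsilon_k\le1$. Recall that $\epsilon_k^2\le\mu^2/p$ and
$t\epsilon_k^2\le2^{Q+1}\mu^2/p$, and that $\log M$ is at most a constant times
$Q$. We can therefore fix $C'$, depending on $J$ only, so that $m\ge e^{C'Q}$
implies both $\Gamma M\epsilon_k\le1$ and \eqref{eq:small}. Our choice of $Q$ gives
$m\ge h\ge e^{2C'Q}$.

\paragraph{Step 5: the risk of an arbitrary selector.}
For an array of predictions $f=(f_\tau)_{\tau\le t}$, let
$H(f):=\sum_\tau\|f_\tau-\ts\|^2$. Inner products of arrays are summed over $\tau$,
and $\ts$ is viewed as a constant array. Let $\calC$ be the convex set of the arrays
$(\theta_{\sigma,\tau-1})_{\tau\le t}$, on which $H=mt\,\tH_t$. Let
$\widehat f\in\calC$ be the array chosen by the selector.

The transcript $\Pi$ determines all the fitted predictors and all the outcomes of
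the groups. The remaining outcomes and the selector's own randomness are
independent of $(\Pi,s)$. Hence $s$ is independent of $(\Pi,\widehat f)$.

Let $\psi$ be the array equal to $(c_ku)\varphi_k$ during epoch $k$, and to $0$
before the first epoch. By \eqref{eq:hull}, $\calC$ contains $0$ and $\pm4^Q\psi$.
Put $\Delta:=2s\langle\ts,\psi\rangle-\|\psi\|^2$. Since $s_k=sz_k$ when $z_k\ne0$,
and $|e_k|\le1$,
\[
\Delta=\mu^2\sum_{k:\varphi_k\ne0}\big(2ss_k(z_k+e_k)-(z_k+e_k)^2\big)
\ge\mu^2\big(\|z\|_1-3\|e\|_1\big).
\]
By \eqref{eq:count}, \eqref{eq:approx} and the choice of $\gamma$,
\begin{equation}\label{eq:Delta}
\Exp[\Delta]\ge2^{-d-2}S_d\,\mu^2 .
\end{equation}

Let $\lambda:=4^{-Q}$. The array $f':=(1-\lambda)\widehat f+s\psi$ belongs to
$\calC$, and it equals $(1-\lambda)(\widehat f+s\psi)+\lambda s\psi$. We have
\[
H(\widehat f+s\psi)=H(\widehat f)-\Delta+2s\langle\widehat f,\psi\rangle,
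\qquad H(s\psi)=H(0)-\Delta .
\]
By the convexity of $H$,
\[
\min_{\calC}H\le H(f')\le H(\widehat f)-\Delta+\lambda H(0)
+2(1-\lambda)\,s\langle\widehat f,\psi\rangle .
\]
The last term has mean zero. Moreover
\[
\min_{\calC}H\le H(0)\le t\sum_k2p\epsilon_k^2=2\mu^2\sum_k\frac t{n_k}
\le2^{Q+3}\mu^2 .
\]
Since $a\le\lambda$, we conclude from \eqref{eq:Delta} that, for large $Q$,
\[
\Exp\Big[H(\widehat f)-(1+2a)\min_{\calC}H\Big]
\ge\Exp[\Delta]-3\lambda\,2^{Q+3}\mu^2\ge2^{-d-3}S_d\,\mu^2 .
\]
By \eqref{eq:count}, the right-hand side is at least $Q(\log\ell_1)/\ell_1$ times a
positive constant that depends on $J$. Up to such constants, $Q$, $\ell_1$ and
$\log\ell_1$ equal $\Log h$, $\Log_{J-1}h$ and $\Log_Jh$. This proves
\eqref{eq:lower}.

\paragraph{Step 6: larger libraries.}
Let $r:=\lfloor(J'-1)/d\rfloor$, so that $r\ge J'/(4d)$. Run $r$ independent copies
of the construction on disjoint sets of cities, with $p:=\lfloor m/(2rQ)\rfloor$ and
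$\Gamma:=r(rd+2)4^QM$. The library consists of the first $d$ predictors of each
copy, the negative of the sum of these $rd$ predictors, and duplicates if needed.

After enlarging $C'$, the conditions of Step~4 hold as soon as $m\ge r^5e^{C'Q}$.
This is the case because $m\ge J'^{10}$ implies $m/r^5\ge\sqrt m\ge\sqrt h$. Now
repeat Step~5 with $s\psi$ replaced by the sum of the $r$ corresponding arrays,
whose supports are disjoint. The bounds on $\Exp[\Delta]$ and on $H(0)$ are both
multiplied by $r$. This proves \eqref{eq:lower:many}.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:SL}}

As above, assume that $D=1$. Let the outcomes be independent uniform signs, so that
$\ts=0$. Put $\varphi:=m^{-1/2}\one$ and $\xi_\tau:=\langle\varphi,Y_\tau\rangle$.
Let $\zeta_\tau\in\{\pm1\}$ be the sign of $\xi_\tau$, with $\zeta_\tau=1$ if
$\xi_\tau=0$, and let $b_\tau:=\sum_{i<\tau}11^{-i}\zeta_i$.

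In year $\tau\le t'$, three algorithms predict
\[
3\cdot11^\tau\varphi,\qquad -3\cdot11^\tau b_\tau\varphi,\qquad
-3\cdot11^\tau(1-b_\tau)\varphi .
\]
Afterwards they predict $0$. Any further algorithm duplicates one of them. Since
$|b_\tau|\le1/10$ and $11^{2t'+1}\le m$, the predictions lie in $[-1,1]^{\calA}$.

By \eqref{eq:hull}, the set $\calC$ of their convex combinations contains $0$, so
the oracle has zero excess risk. Applied to the coefficients $(b_{t'+1},1)/6$,
\eqref{eq:hull} shows that $\calC$ also contains the array $f$ given by
\[
f_\tau=\tfrac12\,11^\tau(b_{t'+1}-b_\tau)\varphi=\tfrac12(\zeta_\tau+e_\tau)\varphi,
\qquad |e_\tau|\le1/10,\quad\tau\le t'.
\]
H\"older's inequality and $\Exp[\xi_\tau^4]\le3$ give $\Exp|\xi_\tau|\ge1/\sqrt3$.
Thus
\[
\Exp\big[2\langle f,Y\rangle-\|f\|^2\big]\ge t'\big(0.9/\sqrt3-1.21/4\big)\ge t'/5 .
\]
The continuous Super Learner maximizes $2\langle f,Y\rangle-\|f\|^2$ over $\calC$.
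Its array has the form $(x_\tau\varphi)_\tau$, with $x_\tau=0$ for $\tau>t'$. By the
Cauchy--Schwarz inequality,
\[
\frac{t'}5\le2\,\Exp\sum_{\tau\le t'}x_\tau\xi_\tau
\le2\Big(t'\,\Exp\sum_{\tau\le t'}x_\tau^2\Big)^{1/2}.
\]
Hence $\Exp[\tH_t(\widehat\sigma^{\mathrm{SL}})]=\Exp[\sum_\tau x_\tau^2]/(mt)
\ge t'/(100\,mt)$.\hfill$\square$

\end{document}
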